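# NO PAINLEVÉ FORMULA FOR THE LEVEL SPACING AT THE CLOSURE OF A GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Hermitian random matrix is added to a fixed matrix, tuned so that a gap in the spectrum closes at the origin. In the scaling limit, the probability $E(s)$ that $(-s,s)$ contains no level is the Fredholm determinant of the Pearcey kernel. Its analogues in the bulk and at an edge are given by Painlevé equations, which have order two. We prove that $E(s)$ cannot be obtained by solving, in any finite succession, algebraic differential equations of order at most three and linear differential equations of arbitrary order. Order four suffices. This holds for every value of the parameter measuring the distance to the critical point. For the $k$-th multi-critical kernel of Brézin and Hikami, taken exactly at the multi-critical point and on a symmetric interval, the necessary and sufficient order is $4k$.

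## I. INTRODUCTION

Let $H=H_0+V$, where $H_0$ is a fixed Hermitian matrix and $V$ belongs to the Gaussian unitary ensemble. Brézin and Hikami [1] found the kernel that describes the levels of $H$ near a point where a gap closes, together with a sequence of multi-critical kernels. They related the functions in the first kernel to Painlevé II and to its two-variable extension, a Garnier system. For the probability $E(s)$ of an empty interval they used a Taylor series and Padé approximants.

For the sine kernel this probability is given by Painlevé V [3], and for the Airy kernel on a half-line by Painlevé II [4]. One may therefore hope to sharpen [1] to a Painlevé formula. Later work produced larger systems. Ref. [2] gives a Hamiltonian system in eight unknowns and two coupled equations of third order. Dai, Xu and Zhang [8] lowered one of these to second order. Partial differential equations were obtained in [5–7], and Kimura and Zahabi [9] treated the multi-critical kernels. These results bound the complexity of $E(s)$ from above. We know of no earlier lower bound.

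In this paper we determine the complexity exactly, for intervals centered at the singular point. It is four for the Pearcey kernel, which is the dimension of the phase space of the Garnier system, and $4k$ at the $k$-th multi-critical point.

Our notion of complexity extends the irreducibility of Nishioka and Umemura [10,11]. The use of Galois groups of higher variational equations comes from Morales-Ruiz, Ramis and Simó [12]. Casale and Weil [13] applied it to the irreducibility of second-order equations. The passage from minimality to irreducibility in Sec. VI is standard [14,15], and Jaoui [15] proved minimality for generic vector fields in higher dimension.

Such Galois methods concern the general solution of an equation. Here we need one particular solution, which might lie on an exceptional invariant subvariety. We exclude this through the denominators of its Taylor series, in the spirit of the theorems of Eisenstein and Hurwitz [16].

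## II. THE KERNELS AND THE COMPLEXITY OF A FUNCTION

Let $k\ge1$ and $n=2k+1$. Throughout, $\tau$ is an arbitrary complex number if $k=1$, and $\tau=0$ if $k\ge2$. Take any nonzero even function $\phi$ and any nonzero odd function $\psi$ satisfying

$$\phi^{(n)}=x\phi+\tau\phi',\qquad \psi^{(n)}=-x\psi+\tau\psi'. \tag{2.1}$$

We set

$$K(x,y)=\frac{\sum_{i=0}^{n-1}(-1)^{i+1}\phi^{(i)}(x)\psi^{(n-1-i)}(y)+\tau\phi(x)\psi(y)}{x-y}, \tag{2.2}$$

$$E(s)=\det(1-K)_{L^2(-s,s)} . \tag{2.3}$$

The function $E$ is entire. It factorizes as $E_+E_-$, the determinants on even and on odd functions.

For $k=1$, with the Pearcey integrals for $\phi$ and $\psi$, this is the kernel of [1,2]. It describes energies of order $N^{-3/4}$ when the $N\times N$ source has eigenvalues $\pm(1+\tau N^{-1/2})^{1/2}$ in equal numbers. The multi-critical kernels take the form (2.2) after a complex dilation of $x$; see [1] for $k=2$ and [9] for all $k$. Since the normalization of $\phi$ is free, the determinants $\det(1-\gamma K)$ with $\gamma\ne0$ are included.

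A *tower of order $d$* is a finite chain of differential fields of meromorphic functions on some domain,

$$\mathbb C(s)=L_0\subset L_1\subset\dots\subset L_t ,$$

in which each step is of one of two types:

(a) The transcendence degree of $L_i$ over $L_{i-1}$ is at most $d$.

(b) $L_i=L_{i-1}(\eta)$, where $\eta$ takes values in a connected complex algebraic group and its logarithmic derivative $\eta'\eta^{-1}$ has coordinates in $L_{i-1}$ [17].

Type (a) allows one to solve any algebraic differential equation of order at most $d$, with coefficients already constructed. Type (b) allows integrals, exponentials, linear systems of any size, and composition with abelian functions.

The *complexity* of a function is the least $d$ for which it belongs to a tower of order $d$. Functions of complexity at most $d$ are closed under composition. Indeed, a tower for $w\circ u$ is obtained by appending to a tower for $u$ the steps of a tower for $w$, composed with $u$. Thus every finite expression in Painlevé transcendents, classical special functions and their integrals has complexity at most two.

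**Theorem.** *Let $k=1$ and $\tau\in\mathbb C$, or $k\ge2$ and $\tau=0$. For all $\phi,\psi$ as above, $E(s)$ has complexity exactly $4k$. The function $E'/E$ satisfies an algebraic differential equation of order $4k$ over $\mathbb C(s)$, and none of lower order. The same holds for $E_+$ and $E_-$.*

The unfolded variable $\tilde s=\int_{-s}^sK(x,x)\,dx$ of [1] has complexity zero. Hence $E$ as a function of $\tilde s$, and the spacing function $d^2E/d\tilde s^2$, also have complexity at least $4k$.

## III. HAMILTONIAN SYSTEM

Let $e_1,\dots,e_n$ be the standard column vectors, and put

$$\Lambda=\sum_{i<n}e_ie_{i+1}^T,\quad S=\Lambda^T,\quad C=e_ne_1^T,\quad J={\rm diag}(1,-1,\dots,1),$$

$$A(x)=\Lambda+\tau e_ne_2^T+xC .$$

Define a column $f$ and a row $g$ by $f_i=\phi^{(i-1)}$ and $g_i=(-1)^i\psi^{(n-i)}+\tau\delta_{i1}\psi$. Then

$$f'=Af,\quad g'=-gA,\quad f(-x)=Jf(x),\quad g(-x)=-g(x)J. \tag{3.1}$$

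The product $g(x)f(x)$ is constant and odd, so it vanishes. The kernel is therefore entire, and

$$K(x,y)=\frac{g(y)f(x)}{x-y},\qquad (\partial_x+\partial_y)K=g_n(y)f_1(x). \tag{3.2}$$

The phase space is the irreducible cone

$$X=\{M\in\mathbb C^{n\times n}:\ {\rm rank}\,M\le1,\ {\rm tr}\,M=0\},\qquad \dim X=4k .$$

With $\mu={\rm tr}\,JM$, the Hamiltonian is

$$\mathcal H={\rm tr}\,A(s)M+2\sum_{j=2,4,\dots,n-1}M_{jn}\,{\rm tr}\,S^jM-\frac{\mu^2}{2s}. \tag{3.3}$$

Gradients are defined by $dh={\rm tr}(\nabla h\,dM)$. In Appendix A we construct a meromorphic function $M(s)$ on $\mathbb C$, with values in $X$ and regular at $s=0$, such that

$$M'=[\nabla\mathcal H,M],\qquad M(0)=M^0:=f(0)g(0)\neq0 . \tag{3.4}$$

The resolvent $R=K(1-K)^{-1}$ on $(-s,s)$ satisfies

$$R(s,s)=\mathcal H,\qquad R(s,-s)=-\frac{\mu}{2s}. \tag{3.5}$$

Since $E_\pm'/E_\pm=-R(s,s)\mp R(s,-s)$, we have

$$\frac{E'}{E}=-2\mathcal H,\qquad \frac{E_\pm'}{E_\pm}=-\mathcal H\pm\frac{\mu}{2s}. \tag{3.6}$$

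This is the system of [2,9] with its auxiliary unknowns eliminated. The differential field $\mathbb C(s,M(s))$ has transcendence degree at most $4k$ over $\mathbb C(s)$, which gives the upper bounds in the theorem.

The set $X\setminus\{0\}$ is a single conjugacy class. It is symplectic for the bracket

$$\{h_1,h_2\}={\rm tr}\,M[\nabla h_1,\nabla h_2].$$

We write $\delta_h=\{\,\cdot\,,h\}$, so that (3.4) is the flow of $\delta_{\mathcal H}$.

The polynomial functions on $X$ form a graded ring $\mathcal O=\bigoplus_d\mathcal O_d$. Since $X$ is the cone over a flag variety, the Borel–Weil theorem shows that each $\mathcal O_d$, $d\ge1$, is a nontrivial irreducible representation of $PGL_n$. The bracket maps $\mathcal O_c\times\mathcal O_d$ into $\mathcal O_{c+d-1}$. Because $\{M_{11}^2,M_{12}^d\}=-2dM_{11}M_{12}^d\ne0$, irreducibility gives

$${\rm span}\,\{\mathcal O_2,\mathcal O_d\}=\mathcal O_{d+1},\qquad d\ge1. \tag{3.7}$$

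## IV. BEHAVIOR NEAR THE ZERO SOLUTION

Fix $s_0\neq0$, and let $\Phi_s$ be the flow of (3.4) from time $s_0$ to time $s$, near the solution $M=0$. The map $h\mapsto h\circ\Phi_s$ induces a matrix $U_r(s)$ on the finite-dimensional space $\mathcal O/\mathcal O_{>r}$. It obeys the linear equation

$$U_r'=U_r\,\delta_{\mathcal H(s)},\qquad U_r(s_0)=1. \tag{4.1}$$

Hence $U_r(s)$ lies in the algebraic group

$$\mathcal G_r=PGL_n\ltimes\mathcal N_r,\qquad \mathcal N_r=\{\exp\delta_h:\ h\in\mathcal O_2\oplus\dots\oplus\mathcal O_r\}.$$

We recall the facts of Picard–Vessiot theory that we need [18]. The Galois group $\Gamma_r$ of (4.1) over $\mathbb C(s)$ is a closed group of constant matrices $\sigma$. Every polynomial relation between $s$ and the entries of $U_r$ remains true for $\sigma U_r$. In particular $\Gamma_r\subset\mathcal G_r$. The group $\Gamma_r$ contains the monodromy, and it maps onto $\Gamma_{r'}$ for $r'<r$.

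We claim that

$$\Gamma_r=\mathcal G_r\qquad\text{for all } r\ge1. \tag{4.2}$$

For $r=1$ this holds because $f'=Af$ has Galois group $SL_n$ (Appendix B).

For $r=2$, let $U^0(s)$ be the action of the linear flow $M'=[A,M]$. It is entire in $s$. Let $\mathcal H_2$ be the quadratic part of (3.3). Since $\mathcal N_2\simeq\mathcal O_2$ is commutative, (4.1) is solved by

$$U_2(s)=\exp(\delta_{h(s)})\,U^0(s),\qquad h(s)=\int_{s_0}^sU^0(t)\mathcal H_2(t)\,dt .$$

The integrand has the nonzero residue $-\frac12U^0(0)\mu^2$ at $t=0$. The monodromy is therefore a nontrivial element of $\mathcal N_2$. Now $\Gamma_2\cap\mathcal N_2$ is a linear subspace of $\mathcal O_2$, and it is stable under $PGL_n$ because $\Gamma_2$ maps onto that group. By irreducibility it is all of $\mathcal O_2$.

For $r>2$, the group $\Gamma_r\cap\mathcal N_r$ maps onto $\mathcal N_2$. By (3.7) its Lie algebra is then that of $\mathcal N_r$. This proves (4.2), which we use in the following form.

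**(I)** *Let $c(\epsilon)$ be a nonconstant holomorphic arc in $X$ with $c(0)=0$, and let $P$ be a polynomial function on $\mathbb C\times X^m$. If*

$$P\big(s,\Phi_sc(\epsilon_1),\dots,\Phi_sc(\epsilon_m)\big)=0 \tag{4.3}$$

*for all $s$ near $s_0$ and all small $\epsilon_1,\dots,\epsilon_m$, then $P=0$.*

Indeed, the Taylor coefficients of (4.3) of order at most $r$ in each $\epsilon_j$ are polynomials in $s$ and the entries of $U_r(s)$. By (4.2) they still vanish when $U_r(s)$ is replaced by any element of $\mathcal G_r$.

Take this element to be $\exp(t_1\delta_{h_1})\cdots\exp(t_l\delta_{h_l})$, and differentiate in each $t_i$ at zero. Since $r$ is arbitrary, we obtain

$$(\delta_{h_1}\cdots\delta_{h_l}P)\big(s,c(\epsilon_1),\dots,c(\epsilon_m)\big)=0$$

for all $l\ge0$ and $h_i\in\mathcal O$. Here $\delta_h$ acts as a derivation on all $m$ arguments.

Choose the $\epsilon_j$ so that the points $c(\epsilon_j)$ are distinct and nonzero. A polynomial $h$ can have prescribed differentials at these points, so the fields $\delta_h$ span the tangent space of $X^m$ there. Thus $P(s,\cdot)$ vanishes to infinite order at a smooth point of the irreducible variety $X^m$, and $P=0$.

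## V. DENOMINATORS OF THE EXPANSION AT THE ORIGIN

We now turn to the particular solution $M(s)$ of Sec. III. Let $Z$ be the Zariski closure of its graph in $\mathbb C\times X$. We shall prove:

**(II)** *$Z=\mathbb C\times X$. Equivalently, $\mathbb C(s,M(s))$ has transcendence degree $4k$ over $\mathbb C(s)$.*

The variety $Z$ is irreducible. It is invariant under the polynomial vector field $\theta=s\partial_s+s\delta_{\mathcal H}$, for which

$$\theta s=s,\qquad \theta M\equiv-\mu[J,M]\pmod s. \tag{5.1}$$

Let $Z_0\subset X$ be its fiber at $s=0$. Appendix C establishes two local facts for any $\xi\in Z_0$ with $\mu(\xi)=0$:

1. The differential equation in (3.4) has exactly one formal power series solution with initial value $\xi$, and this solution lies on $Z$.
2. If $\mu$ vanishes on $Z_0$ near $\xi$, then $\mu/s$ is a regular function on $Z$ at $(0,\xi)$.

By parity, $\mu(M^0)=0$ and $[J,M^0]=2M^0$. There are two cases.

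**First case: $M^0$ is a limit of points of $Z_0$ with $\mu\ne0$.** By (5.1), $Z_0$ is invariant under $M\mapsto e^{-t\mu J}Me^{t\mu J}$. It therefore contains the whole orbit $e^{tJ}Me^{-tJ}$ of each of these points. Passing to the limit, it contains $e^{2t}M^0$, and hence $\gamma M^0$ for all $\gamma\in\mathbb C$.

By fact 1, $Z$ contains the solution $M(s;\gamma)$ attached to the kernel $\gamma K$. For small $\gamma$ the Neumann series shows that this solution is holomorphic in $(s,\gamma)$ for $|s|<2$, with

$$M(1;\gamma)=\gamma f(1)g(1)+O(\gamma^2).$$

This is a nonconstant arc through $0$. Statement (I), with $m=1$ and $s_0=1$, gives $Z=\mathbb C\times X$.

**Second case: $\mu$ vanishes on $Z_0$ near $M^0$.** We show that this is impossible.

By fact 2 we have $\mu/s=P/Q$ along the solution, for polynomials $P,Q$ in $(s,M)$ with $Q(0,M^0)\ne0$. Substituting this in (3.4) removes the singularity at $s=0$. Choose a finitely generated ring $\mathcal A\subset\mathbb C$ containing:

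- $1/2$, the coefficients of $P$ and $Q$, and $1/Q(0,M^0)$;
- $\tau$ and the entries of $f(0)$ and $g(0)$, together with the inverses of those that are nonzero.

Call a power series *integral* if all its partial derivatives at the origin lie in $\mathcal A$. Repeated differentiation of the regularized equation shows that $\mu/s$ is integral. By (3.5), so is $R(s,-s)$. The series $f$ and $g$ are integral by (3.1). Integrality is preserved by products, by the substitutions $x=\pm s$, and by integration over $(-s,s)$.

It follows that $K$ is integral. To see this, put $K_{a,b}=\partial_x^a\partial_y^bK(0,0)$, and suppose that $K_{a,b}\in\mathcal A$ for $a+b<d$. In the expansion

$$R(s,-s)=K(s,-s)+\int_{-s}^sK(s,y)K(y,-s)\,dy+\cdots,$$

each integration raises the degree by one. The terms of degree $d$ in the integrals thus involve only terms of $K$ of lower degree, and they are integral. Hence

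$$\sum_{b=0}^d\binom db(-1)^bK_{d-b,b}\in\mathcal A .$$

The second equation of (3.2) gives $K_{d-b,b}\equiv(-1)^bK_{d,0}$ modulo $\mathcal A$. The sum is therefore congruent to $2^dK_{d,0}$. All $K_{d-b,b}$ lie in $\mathcal A$, which completes the induction.

Since $xK(x,0)=g(0)f(x)$, we arrive at a condition involving only the linear equations:

$$\kappa_j:=g(0)f^{(j)}(0)=jK_{j-1,0}\in j\mathcal A\qquad\text{for all } j\ge1. \tag{5.2}$$

The obstruction can be seen in the expansion printed in [1]. Apart from a common factor $(2\pi)^{-3/2}$, it gives

$$K_{2,0}=-\tfrac13\Gamma(\tfrac14),\qquad K_{4,0}=\tfrac65\Gamma(\tfrac34),\qquad K_{6,0}=-\tfrac57\Gamma(\tfrac14).$$

New primes keep entering the denominators.

To disprove (5.2) in general, divide $\mathcal A\otimes\mathbb Q$ by a maximal ideal. This maps $\mathcal A$ into a number field, where its image is integral outside a finite set $\Sigma$ of places. We include the archimedean places in $\Sigma$. Units remain units, and we keep the same notation for the images. The case $k=1$, $\tau\ne0$ is treated in Appendix D. Here we take $\tau=0$ and any $k$.

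Put $\nu=n+1$ and $a_j=\phi^{(j-1)}(0)$. Then

$$a_{j+\nu}=j\,a_j,\qquad \kappa_j=\sum_{i=1}^n g_i(0)\,a_{i+j}. \tag{5.3}$$

Consider the pairs $(i,l)\in\{1,\dots,n\}^2$ with $g_i(0)a_l\ne0$. In each of them $i$ is even and $l$ is odd. Choose one for which $m=|l-i|$ is largest, and write $l-i=\varepsilon m$ with $\varepsilon=\pm1$. Both indices are extreme in their respective supports, so no other pair has the difference $\varepsilon m$.

By Dirichlet's theorem there is a prime $\ell>\nu$, lying under no place of $\Sigma$, with $\ell\equiv\varepsilon\pmod\nu$. For any even $i$ with $2\le i<n$, let $l'\in\{1,\dots,n\}$ be the residue of the odd number $i+\varepsilon m$ modulo $\nu$. From (5.3),

$$a_{i+m\ell}=a_{l'}\prod_{\substack{0<t<i+m\ell\\ t\equiv l'\ ({\rm mod}\ \nu)}}t .$$

The multiples of $\ell$ in this range are $m'\ell$ with $1\le m'\le m$. Such a factor occurs exactly when $i+\varepsilon(m-m')\equiv0\pmod\nu$. Thus the product is divisible by $\ell$ exactly when $i+\varepsilon m$ falls outside $\{1,\dots,n\}$.

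At a place above $\ell$, the sum (5.3) for $\kappa_{m\ell}$ therefore contains one unit, and all its other terms reduce to zero. This contradicts (5.2). The second case cannot occur, and (II) is proved.

## VI. IRREDUCIBILITY

Statement (II) excludes equations of low order with rational coefficients. We now allow arbitrary coefficients. In this section $M$ denotes the solution of Sec. III.

**(III)** *Let $\Omega$ be a differential field containing $\mathbb C(s,M)$, and let $L\subset\Omega$ be a differential subfield containing $\mathbb C(s)$. Then the transcendence degree of $L(M)$ over $L$ is either $0$ or $4k$.*

Suppose that it lies strictly between these values. We may take $L$ and $\Omega$ algebraically closed. The ideal $I\subset L\otimes\mathcal O$ of relations satisfied by $M$ defines a proper irreducible subvariety $W$ of $X$ over $L$, of positive dimension. It is stable under $\mathcal D=\partial_L+\delta_{\mathcal H}$, where $\partial_L$ differentiates the coefficients.

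Choose monomials $h_1,\dots,h_m$ that are linearly independent on $X$ but linearly dependent over $L$ modulo $I$. The determinant

$$\Delta(M^{(1)},\dots,M^{(m)})=\det\big[h_i(M^{(j)})\big]$$

is nonzero on $X^m$. It belongs to the ideal generated by the $m$ copies of $I$, which is stable under $\mathcal D$. Thus all the functions $\Delta_r=\mathcal D^r\Delta$ vanish on $W^m$. Their coefficients lie in $\mathbb Q(\tau)[s,s^{-1}]$.

We next move $W$ toward the zero solution. Let $L^\circ\subset L$ be a countable algebraically closed field, containing $\mathbb Q(\tau,s)$, over which $W$ is defined. Fix $s_0\in\mathbb C$ transcendental over $\mathbb Q(\tau)$, and let $\xi\in X$ be generic over $\mathbb Q(\tau,s_0)$.

By (II), the assignment $(s,M)\mapsto(s_0,\xi)$ defines an isomorphism of fields over $\mathbb Q(\tau)$. It extends to an embedding of the countable field $L^\circ(M)$ into $\mathbb C$; no derivation is involved in this step. The embedding carries $W$ to an irreducible complex variety $W_\xi\subset X$ of positive dimension through $\xi$. All $\Delta_r(s_0,\cdot)$ vanish on $W_\xi^m$.

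Generic points are dense by Baire's theorem, so we may let $\xi\to0$. Each $W_\xi$ is connected and unbounded, so it meets every sphere about $0$ of radius greater than $\|\xi\|$. A diagonal extraction gives limit points $x_1,x_2,\dots\in X$ with $\|x_j\|=1/j$, such that all $\Delta_r(s_0,\cdot)$ vanish on every $m$-tuple of these points.

The same is then true for the Zariski closure of $\{x_j\}$. In this closure $0$ is not isolated, so it contains a nonconstant arc $c(\epsilon)$ with $c(0)=0$. Taylor's formula in $s$ gives

$$\Delta\big(\Phi_sc(\epsilon_1),\dots,\Phi_sc(\epsilon_m)\big)=0 .$$

This contradicts (I), and proves (III).

We can now finish the proof of the theorem. Each right-hand side in (3.6) is nonconstant on $X$. If $L$ contains one of the logarithmic derivatives in (3.6), then $M$ satisfies a nontrivial relation over $L$. By (III), $M$ is algebraic over $L$. Applying this to the differential field generated by $E'/E$ over $\mathbb C(s)$, we see from (II) that this field has transcendence degree $4k$. That is the minimal order of an equation for $E'/E$.

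Suppose next that $E$ belongs to a tower of order $d$. Then $M$ is algebraic over its last field. By (II) and (III), there is a step such that $M$ has transcendence degree $4k$ over $L_{i-1}$ and is algebraic over $L_i$. If this step is of type (a), then $d\ge4k$.

The step cannot be of type (b). Otherwise, let $L$ be the algebraic closure of $L_{i-1}$. Let $\Omega$ be the fraction field of the domain $L(\eta,M)\otimes_LL(\eta)$, and call the second copy of the generator $\eta^*$. Over $L(\eta^*)$, the transcendence degree of $M$ is still $4k$. Over $L(\eta^*,\eta)$ it is zero.

But $\eta$ and $\eta^*$ have the same logarithmic derivative, so the coordinates of $(\eta^*)^{-1}\eta$ are constants. Adjoin them to $L(\eta^*)$ one at a time. Each field obtained is differential, and the transcendence degree of $M$ drops by at most one at each stage. It must take the value $4k-1$, contrary to (III).

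The same reasoning applies to $E_\pm$, and the theorem follows.

## VII. SUMMARY AND DISCUSSIONS

We have shown that the probability of an empty symmetric interval at the closure of a gap has complexity four, for every $\tau$. Painlevé functions, linear equations and unfolding cannot produce it in any finite combination. Thus the relation to Painlevé II noted in [1] cannot be extended to a formula for the level spacing, and no reduction of the equations in [2,8] can go below order four. At the $k$-th multi-critical point the complexity is $4k$, so no bounded order suffices for the whole hierarchy.

For $k\ge2$ the source in [1] is complex. Our statement concerns the Fredholm determinant and does not assert that it is a probability. We have not treated asymmetric intervals, nor lower-order perturbations of the kernels with $k\ge2$. The restriction $\tau=0$ for those kernels was used only to disprove (5.2).

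## APPENDIX A: DERIVATION OF THE HAMILTONIAN SYSTEM

We follow the method of [2,4], and take $s$ small. Fredholm theory then continues all quantities meromorphically in $s$. Put

$$F=(1-K)^{-1}f,\qquad G=g(1-K)^{-1},\qquad Y=\int_{-s}^sFg\,dx=\int_{-s}^sfG\,dx .$$

For a kernel of the form (3.2) one has $R(x,y)=G(y)F(x)/(x-y)$ [19]. In particular $G(x)F(x)=0$. The functions $F,G$ have the same parities as $f,g$, and $JYJ=-Y$. Varying the endpoints gives

$$\partial_sF(x)=\sum_\pm R(x,\pm s)F(\pm s),\qquad \partial_sG(y)=\sum_\pm G(\pm s)R(\pm s,y),$$

and $Y'=\sum_\pm F(\pm s)G(\pm s)$.

Differentiate $F=f+KF$ in $x$, use (3.2), and integrate by parts. This gives

$$(1-K)\partial_xF=Af+YCf-K(x,s)F(s)+K(x,-s)F(-s).$$

We also have $(1-K)(xF)=xf+Yf$ and $(yG)(1-K)=yg-gY$. Treating $G$ in the same way, we find

$$\partial_xF=(A(x)+[Y,C])F-R(x,s)F(s)+R(x,-s)F(-s),$$

$$\partial_yG=-G(A(y)+[Y,C])-G(s)R(s,y)+G(-s)R(-s,y).$$

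Let $M_*=F(s)G(s)$ and $\mu={\rm tr}\,JM_*$. Then $R(s,-s)=R(-s,s)=-\mu/(2s)$, and

$$M_*'=\Big[A+[Y,C]-\frac\mu sJ,\ M_*\Big],\qquad Y'=M_*-JM_*J, \tag{A1}$$

$$R(s,s)=G(s)\,\partial_xF(s)={\rm tr}\,(A+[Y,C])M_*-\frac{\mu^2}{2s}. \tag{A2}$$

It remains to eliminate $Y$. Below, $i$ and $j$ run over $2,4,\dots,n-1$. Define

$$T=\Big(1-\sum_iY_{in}S^i\Big)^{-1},\qquad M=TM_*T^{-1}.$$

The matrix $T$ commutes with $S$, $J$ and $C$, and it satisfies $Te_n=e_n$ and $e_1^TT=e_1^T$. Using

$$[S^i,\Lambda]=-e_ie_1^T+e_ne_{n+1-i}^T,$$

we obtain

$$B:=T(A(0)+[Y,C])T^{-1}=\Lambda+e_nw$$

for some row $w$. Since $B$ anticommutes with $J$, only the even components of $w$ can be nonzero. From (A1),

$$T'T^{-1}=\Theta:=2\sum_iM_{in}S^i,$$

$$B'=[\Theta,B]+[M-JMJ,C],\qquad M'=\Big[B+sC+\Theta-\frac\mu sJ,\ M\Big]. \tag{A3}$$

The matrix $S^j$ commutes with $C$, $\Theta$ and $J$. With the convention $w_l=0$ for $l>n$, the two equations (A3) give

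$$w_j'=-2M_{1j}+2\sum_i(\delta_{i+j,n+1}-w_{i+j})M_{in}=2\,{\rm tr}\,[S^j,B]M=2({\rm tr}\,S^jM)'.$$

At $s=0$ we have $w_j=\tau\delta_{j2}$, while ${\rm tr}\,S^jM^0=0$ by parity. Hence $w_j=\tau\delta_{j2}+2\,{\rm tr}\,S^jM$. Substitution in (A2) and (A3) yields (3.4) and (3.5).

## APPENDIX B: GALOIS GROUP OF THE LINEAR EQUATION

The fact that $f'=Af$ has Galois group $\Gamma=SL_n$ is a case of Katz's results on Airy-type equations [20]. We recall a proof.

Since ${\rm tr}\,A=0$, we have $\Gamma\subset SL_n$. The solutions are entire, so any algebraic function in the field they generate is rational. Therefore $\Gamma$ is connected.

At infinity there is a basis of formal solutions with exponential factors

$$\exp\Big(\frac n{n+1}\,\omega^jx^{(n+1)/n}+\cdots\Big),\qquad \omega=e^{2\pi i/n},\quad j\in\mathbb Z/n .$$

In this basis $\Gamma$ contains the exponential torus, which is diagonal, and the formal monodromy, which permutes the $n$ lines cyclically [18].

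For odd $n$, the differences $\omega^i-\omega^j$ with $i\ne j$ are pairwise distinct. Indeed, a sum of two $n$-th roots of unity is nonzero, and so determines its two terms. The torus thus acts on the off-diagonal matrix units by distinct nontrivial characters.

Consequently ${\rm Lie}\,\Gamma$ is spanned by some diagonal matrices and by the matrix units $(i,i+d)$, for all $i$ and for $d$ in some set $D$. Taking commutators shows that $D\cup\{0\}$ is a subgroup of $\mathbb Z/n$. The connected group $\Gamma$ preserves the span of the lines indexed by this subgroup. The cyclic permutation forces the subgroup to be all of $\mathbb Z/n$, so $\Gamma=SL_n$.

## APPENDIX C: THE VARIETY $Z$ NEAR $s=0$

Let $\xi\in Z_0$ with $\mu(\xi)=0$. The linear map $\mathcal T:m\mapsto\mu(m)[J,\xi]$ has square zero. In a formal solution $\xi+\sum_{j\ge1}m_js^j$, equation (5.1) determines $(j+\mathcal T)m_j$ from the earlier coefficients. There is therefore at most one such solution.

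Let $\mathcal B$ be the completed local ring of $Z$ at $(0,\xi)$, with maximal ideal $\mathfrak m$. Since $Z$ is a variety not contained in $s=0$, the ring $\mathcal B$ is reduced and $s$ is not a zero divisor in it.

The derivation $\theta$ maps $\mathcal B$ into $\mathfrak m$, so it acts on each $\mathcal B_r=\mathcal B/\mathfrak m^r$. Because $\mathcal T^2=0$, it is nilpotent on $\mathcal B_r/s\mathcal B_r$. On $s^j\mathcal B_r/s^{j+1}\mathcal B_r$ its only eigenvalue is $j$. The generalized kernel of $\theta$ is thus a subalgebra complementary to $s\mathcal B_r$. In the limit $r\to\infty$ we obtain a $\theta$-stable subalgebra $\mathcal B^0$ with

$$\mathcal B=\mathcal B^0\oplus s\mathcal B,\qquad\text{hence}\qquad \mathcal B=\mathcal B^0[[s]].$$

Reducing the coefficients modulo $\mathfrak m$ gives a homomorphism $\mathcal B\to\mathbb C[[s]]$ that carries $\theta$ to $s\,d/ds$. The image of $M$ is a formal solution lying on $Z$. This proves fact 1.

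Moreover, $\mathcal B/s\mathcal B\simeq\mathcal B^0$ is a subring of $\mathcal B$, so it is reduced. If $\mu$ vanishes on $Z_0$ near $\xi$, it is nilpotent modulo $s$, and hence $\mu\in s\mathcal B$. Completion is faithfully flat, so $s$ divides $\mu$ in the local ring of $Z$ itself. This proves fact 2.

## APPENDIX D: DENOMINATORS AWAY FROM THE CRITICAL POINT

We disprove (5.2) for $k=1$ and $\tau\ne0$, working in the number field of Sec. V. The argument is an elementary instance of the use of the product formula for divergent series; compare [21].

Put $b_j=\phi^{(2j)}(0)$. Since $g(0)=(0,\psi'(0),0)$, equations (2.1) and (5.2) give

$$b_{j+1}=\tau b_j+(2j-1)b_{j-1},\qquad b_j\in(2j-1)\mathcal A\qquad(j\ge1). \tag{D1}$$

Let $v\notin\Sigma$ lie above the prime $\ell$, and let $\mathfrak o_v$ be the completed ring of integers. Both $2$ and $\tau$ are units in $\mathfrak o_v$. If $2j-1=\ell^a$, then (D1) shows that $\ell^a$ divides $b_j$, $b_{j+1}$ and all later terms. Thus $b_j\to0$ at $v$.

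The rule $\mathcal L(t^{2j})=b_j$ therefore defines a linear form on the even series in $\mathfrak o_v[[t]]$, continuous for the $t$-adic topology and with values in $\mathfrak o_v$. The recurrence says that

$$\mathcal L\big(h'+(\tau t-t^3)h\big)=0$$

for every odd series $h$.

Let $u=t\,(1-t^2/(2\tau))^{1/2}\in\mathfrak o_v[[t]]$, so that $\tau uu'=\tau t-t^3$. Taking $h=u^{2l-1}$ gives

$$\tau\,\mathcal L(u^{2l}u')=-(2l-1)\,\mathcal L(u^{2l-2}u').$$

Hence $(2l-1)!!$ divides $\mathcal L(u^{2l}u')$. Since $u^{2l}u'=t^{2l}+\cdots$, we can write $t^{2j}=\sum_{l\ge j}c_lu^{2l}u'$ with $c_l\in\mathfrak o_v$. It follows that

$$\beta_j=\frac{b_j}{(2j-1)!!}$$

is integral at every place outside $\Sigma$.

At the finite places of $\Sigma$, both $|b_j|_v$ and $|(2j-1)!!|_v^{-1}$ grow at most exponentially in $j$. At the archimedean places, the recurrence gives $|b_j|\le c_0^{\,j+1}\sqrt{j!}$ for some constant $c_0$, and so $|\beta_j|\le c_0^{\,j+1}/\sqrt{j!}$. Therefore $\prod_v|\beta_j|_v\to0$.

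By the product formula, $b_j=0$ for all large $j$. Running (D1) backward gives $b_0=b_1=0$. This is impossible, since at least one of these two numbers is a unit.
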